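# What One Equilibrium Snapshot Reveals about a Lattice Epidemic or a Random Cellular Automaton

Claude

*Autonomous unpublished manuscript*

We ask whether the local rule of a continuous-time process on $Z^N$ can be recovered from one picture of its equilibrium. The main result concerns SIS epidemics with unit recovery rate, no spontaneous infection, and one neighbor that can always transmit. Any equilibrium with full support determines the infection rule among all nearest neighbor rules, however nonlinear or asymmetric. The same holds among additive rules of finite range and, for SIRS epidemics, among all rules of finite range. For asynchronous binary nearest neighbor automata with positive update probabilities, an equilibrium determines the rule up to at most $N$ drift parameters, and this bound is attained. These results require no reversibility, monotonicity, mixing, or weak interaction. In the identified models, a least squares estimator is strongly consistent when the snapshot is stationary and ergodic, and asymptotically normal under polynomial mixing.

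*Key words and phrases:* random field, random cellular automaton, contact process, identifiability, invariant measure.

## 1. INTRODUCTION

A spatial process is often observed only once, although the object of interest is the mechanism that produced it. Tran and Yakowitz [16, Section 5] proposed estimating the conditional law of a site given its neighbors and treating it as the update rule of an asynchronous random cellular automaton. They saw this as a route to inference for spatial epidemics and contact processes such as those of [17], a problem they left open.

For the Gibbs sampler, the conditional law is the update rule. An epidemic is irreversible, however, and its equilibrium is not even a Markov random field (see Section 5). It is therefore not clear that a snapshot determines the rule at all. For instance, can a still picture show whether a disease travels east or west? Its covariance function cannot, being even. This paper shows that the full law of the picture does.

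Let $D\subset Z^N\setminus\{0\}$ be finite, with $D=-D$. Distances are taken in the maximum norm, and $R=\max_{e\in D}\|e\|$. The nearest neighbor case is $D_0=\{\pm e_1,\dots,\pm e_N\}$. A configuration is identified with its set $\eta\subset Z^N$ of infective, or occupied, sites. We say that site $j$ *sees* the set $(\eta-j)\cap D$. For a function $a$ on the subsets of $D$, put $a_j(\eta)=a((\eta-j)\cap D)$ and

$$B_af(\eta)=\sum_{j\notin\eta}a_j(\eta)\,[f(\eta\cup j)-f(\eta)].$$

We study three models. In the *SIS epidemic*, a healthy site that sees $S$ is infected at rate $b(S)$. Infectives recover at rate 1, which fixes the unit of time. The generator is

$$L_bf(\eta)=B_bf(\eta)+\sum_{j\in\eta}[f(\eta\setminus j)-f(\eta)].\tag{1.1}$$

The contact process is the case where $D=D_0$ and $b(S)$ is proportional to $|S|$.

In the *SIRS epidemic*, infection occurs in the same way. Infectives are removed at rate 1, and removed sites become susceptible at rate $\gamma$.

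In the *asynchronous automaton*, $D=D_0$ and each site is updated at rate 1. A site that sees $S$ is then set to occupied with probability $p(S)$ and to vacant otherwise:

$$L_pf(\eta)=\sum_j\{p_j(\eta)f(\eta\cup j)+(1-p_j(\eta))f(\eta\setminus j)-f(\eta)\}.\tag{1.2}$$

An *equilibrium* is an invariant probability measure $\mu$. Equivalently (Liggett [13, Chap. I]),

$$\mu(Lf)=0\tag{1.3}$$

for every *local* $f$, that is, every $f$ depending on finitely many sites.

The closest earlier work is that of Fiocco and van Zwet [7]. They estimate the single parameter of the supercritical contact process from one snapshot and prove consistency and asymptotic normality. Their process starts from one infective, a setting we do not treat. The use of (1.3) as an estimating equation is due to Baddeley [1] and, for time series, to Hansen and Scheinkman [10]. Keeling, Brooks, and Gilligan [11] apply a related balance principle to ecological snapshots. Such methods need the equations to have a unique solution, which is the issue addressed here.

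For finite asymmetric Ising networks, Dettmer, Nguyen, and Berg [5] and Dettmer and Berg [4] study the inverse problem by expansions and simulation. For linear dynamics, see Dettling *et al.* [3] and Schlicke [15]. Different irreversible rules can share a Gibbs or Markov equilibrium; see Künsch [12], Godrèche and Bray [9], and Fredes and Marckert [8]. Those papers work with explicit invariant measures, whereas ours are unknown.

Our main result is Theorem 3.1. Under Assumptions 1–3 below, an SIS equilibrium determines all $2^{2N}-1$ rates of a nearest neighbor rule. It also determines an additive rule of any finite range, with no symmetry imposed on the dispersal kernel. Proposition 3.1 covers all SIRS rules of finite range. Theorem 4.1 shows that an automaton with $0<p<1$ is determined by an equilibrium together with $N$ drift parameters. Section 5 treats estimation. We do not know whether SIS rules are identified among *all* rules on a large neighborhood.

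## 2. PRELIMINARIES

*Assumption* 1. The rule $b$ is nonnegative and $b(\emptyset)=0$.

*Assumption* 2. There is $u\in D$ such that $b(S)>0$ whenever $u\in S$.

*Assumption* 3. The measure $\mu$ is an equilibrium that gives positive probability to every pattern on every finite set of sites.

Suppose $D\supset D_0$ and $b(S)>0$ for all $S\ne\emptyset$. Then Assumption 3 holds for every equilibrium other than the disease-free state, since any finite pattern can be reached from a configuration containing an infective. We do not require $\mu$ to be translation invariant until Section 5.

Consider the SIS model. Call a real function $\delta$ on the subsets of $D$ *invisible* if $\delta(\emptyset)=0$ and

$$\mu(B_\delta f)=0\qquad\text{for all local } f.\tag{2.1}$$

If two rules satisfying Assumption 1 share the equilibrium $\mu$, their difference is invisible. We test (2.1) on patterns repeated throughout a large cube, so that the unknown boundary terms become negligible.

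Fix an invisible $\delta$ and a cube $Q$ of side $\ell$. Its *core* is $Q^\circ=\{j:j+[-R,R]^N\subset Q\}$. Let $\mathcal T$ be the space of real functions of finite sets $T\subset Z^N$ that vanish unless $T\subset Q^\circ$. Define operators $G$ and $A$ on $\mathcal T$ by

$$Gt(T)=L_bt(T),\qquad At(T)=B_\delta t(T),\qquad T\subset Q^\circ .$$

Thus $G$ generates the epidemic killed as soon as a site outside the core is infected. Let $1_U$ denote the indicator of $\{T=U\}$. For $U\subset Q^\circ$,

$$A1_U=\sum_{j\in U}\delta_j(U)\,1_{U\setminus j}-\Delta(U)\,1_U,\qquad \Delta(U)=\sum_{j\notin U}\delta_j(U).\tag{2.2}$$

The function $\Delta$ is translation invariant, and it is additive over sets more than $2R$ apart.

For nonnegative $t\in\mathcal T$, put

$$F_t(\eta)=\prod_{z\in\ell\{0,\dots,n-1\}^N}t((\eta-z)\cap Q),\qquad Z_n(t)=\mu(F_t).$$

Write $t\succeq t'$ if there is a constant $C$ with $Z_n(t)\ge\exp(-Cn^{N-1})Z_n(t')$ for all $n$. This relation is transitive and follows from $t\ge t'$. It is preserved when both sides are multiplied by the same positive constant.

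LEMMA 2.1. *Suppose Assumptions* 1 *and* 3 *hold. Let $t\in\mathcal T$ be nonnegative and not identically zero.*

(i) *There is no real $\kappa$ with $\kappa At\ge t$.*

(ii) *$t\succeq e^Gt$.*

(iii) *If $e^{sA}t\ge0$ for $0\le s\le s_1$, then $t\succeq e^{s_1A}t$.*

(iv) *The relation $t\succeq2t$ is false.*

For the automaton, call $\delta$ *invisible* if

$$\sum_j\int\delta_j(\eta)[f(\eta\cup j)-f(\eta\setminus j)]\,d\mu(\eta)=0\qquad\text{for all local } f.\tag{2.3}$$

Again, the difference of two rules with equilibrium $\mu$ is invisible. In the next two lemmas, $\mu$ is any equilibrium of (1.2) with $0<p<1$.

LEMMA 2.2. *There is a constant $C$ such that $\mu(\xi)\le C\mu(\xi')$ whenever $\xi$ and $\xi'$ are patterns on the same finite set that differ at one site.*

LEMMA 2.3. *Let $\delta$ satisfy* (2.3), *and let $T\subset Z^N$ be periodic in every coordinate. Put $\phi_j=\delta_j(T)$ for $j\in T$ and $\phi_j=-\delta_j(T)$ for $j\notin T$. Then either all the $\phi_j$ vanish or they take both signs.*

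The three lemmas are proved in the Appendix.

## 3. IDENTIFICATION OF THE INFECTION RULE

Call a set *separated* if no two of its points differ by an element of $D$. Let $\mathcal S(D)$ be the linear space of functions

$$S\mapsto\sum_{V\subset S}\alpha(V),\qquad S\subset D,\tag{3.1}$$

where $\alpha(V)=0$ unless $V$ is nonempty and separated. For every $D$, this space contains the additive rules $S\mapsto\sum_{e\in S}\alpha_e$. If the graph defined by $D$ has no triangles, as for $D=D_0$, it contains every function that vanishes at $\emptyset$.

THEOREM 3.1. *Suppose Assumptions* 1–3 *hold for the SIS model, and let $\delta$ be invisible.*

(i) *If $\delta\in\mathcal S(D)$, then $\delta=0$.*

(ii) *If $\delta(S)$ depends only on $|S|$, then $\delta=0$.*

(iii) *For any invisible $\delta$ and any $e\in D$, if $\delta(\{e\})=-\delta(\{-e\})$, then $\delta(\{e\})=0$.*

*In particular, when $D=D_0$, no other rule satisfying Assumption* 1 *has the equilibrium $\mu$.*

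The main step excludes an invisible directional bias. Such a bias would let an isolated infective be moved arbitrarily far from a second one with no loss of probability, on the scale measured by $\succeq$. Recovery from all these positions would then create solitary infectives faster than the epidemic can destroy them.

*Proof.* Throughout, $Q$ is chosen last, with a core containing all the sites involved. By (2.2), $A1_{\{z\}}=-\Delta(\{z\})1_{\{z\}}$. Lemma 2.1(i) therefore gives

$$\Delta(\{z\})=0.\tag{3.2}$$

*Step* 1. We show that no invisible $\delta$ and $e\in D$ satisfy

$$\delta(\{-e\})=-1,\qquad a\equiv\delta(\{e\})\ge1,\qquad\lambda\equiv-\Delta(\{0,e\})\ge0.\tag{3.3}$$

Suppose they do. Let $W$ be empty, or a single site at distance greater than $2R$ from both $z$ and $z-e$. Put $U=W\cup\{z-e,z\}$. By (2.2) and (3.2), $A$ annihilates $1_{W\cup\{z\}}$ and $1_{W\cup\{z-e\}}$, while

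$$A1_U=a1_{W\cup\{z\}}-1_{W\cup\{z-e\}}+\lambda1_U.$$

Consequently,

$$e^{sA}1_U=e^{\lambda s}1_U+\psi(s)\big(a1_{W\cup\{z\}}-1_{W\cup\{z-e\}}\big),\qquad\psi(s)=\int_0^se^{\lambda r}dr.\tag{3.4}$$

Since $\lambda\ge0$, the function $\psi$ increases from $0$ to $\infty$.

Because $b(\emptyset)=0$, the total jump rate from a set of at most three infectives is at most $\beta=3+3|D|\max b$. Starting from such a set, prescribe zero, one, or two recoveries. With probability at least $c=e^{-\beta}/2$, these are exactly the jumps made by time 1. Hence

$$e^G1_V(U)\ge c\qquad\text{if } V\subset U\subset Q^\circ,\ |U|\le3,\ |U\setminus V|\le2.\tag{3.5}$$

The constant $c$ does not depend on $Q$. We now derive three comparisons.

First, (3.5) and Lemma 2.1(ii) give $1_{\{z-e\}}\succeq c(1_{\{z-e\}}+1_{\{z-e,z\}})$. Apply $e^{sA}$ to the right-hand side until $\psi(s)=1$. By (3.4) the function stays nonnegative, so Lemma 2.1(iii) yields

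$$1_{\{z-e\}}\succeq c\,1_{\{z\}}.\tag{3.6}$$

Second, suppose the sites $z_m=z-me$, $m\ge0$, are all at distance greater than $2R$ from a site $w$. For an integer $K\ge1$, let

$$t=c\sum_{m=0}^K1_{\{w,z_m\}}+c\sum_{m=1}^K\frac{K+1-m}{K}\,1_{\{w,z_m,z_{m-1}\}}.$$

Then $1_{\{w\}}\succeq t$ by (3.5) and Lemma 2.1(ii). For $1\le m\le K$, (3.4) shows that the coefficient of $1_{\{w,z_m\}}$ in $e^{sA}t$ is

$$c\Big(1-\psi\,\frac{K+1-m}{K}+a\psi\,\frac{K-m}{K}\Big)\ge c\Big(1-\frac\psi K\Big).$$

The coefficient of $1_{\{w,z\}}$ is $c(1+a\psi)$, and those of the triples remain positive. We may therefore continue until $\psi=K$, which gives

$$1_{\{w\}}\succeq cK\,1_{\{w,z\}}.\tag{3.7}$$

Third, let $y=-ku$, where $k\ge1$ is an integer and $u$ is as in Assumption 2. Starting from $\{0\}$, the epidemic can infect $-u,-2u,\dots,-ku$ in turn, after which the intermediate sites can recover. The probability $c_k>0$ that exactly these jumps occur by time 1 does not depend on $Q$. By Lemma 2.1(ii),

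$$1_{\{0,y\}}\succeq c_k\,1_{\{0\}}.\tag{3.8}$$

If $u$ is not a negative multiple of $e$, then $\inf_{s\ge0}\|u+se\|>0$. Fix $k$ so large that $\|y-me\|>2R$ for all $m\ge0$. Taking $w=0$ and $z=y$ in (3.7) and using (3.8), we get

$$1_{\{0\}}\succeq cc_kK\,1_{\{0\}}.$$

If $u$ is a negative multiple of $e$, fix $k$ so that $y=re$ for an integer $r>2R$. Apply (3.6) $r$ times, then (3.7) with $w=y$ and $z=0$, and then (3.8). This gives

$$1_{\{0\}}\succeq c^r1_{\{y\}}\succeq c^{r+1}c_kK\,1_{\{0\}}.$$

In both cases the constants do not depend on $K$ or $Q$. A large $K$ contradicts Lemma 2.1(iv), so (3.3) is impossible.

*Step* 2: *proof of* (iii). Suppose $\delta(\{e\})=-\delta(\{-e\})\ne0$. Change the sign of $\delta$, if necessary, so that $\Delta(\{0,e\})\le0$. Since $\Delta(\{0,e\})=\Delta(\{0,-e\})$, we may also interchange $e$ and $-e$ so that $\delta(\{e\})>0$. A positive multiple of $\delta$ then satisfies (3.3), which is impossible.

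*Step* 3: *proof of* (ii). For any invisible $\delta\ne0$, let $m\ge1$ be the least size of a set on which $\delta$ is nonzero. If $|U|=m$, each site of $U$ sees fewer than $m$ infectives. Thus $A1_U=-\Delta(U)1_U$, and Lemma 2.1(i) gives

$$\Delta(U)=0\qquad\text{whenever }|U|=m.\tag{3.9}$$

In case (ii), take $U\subset D$ with $|U|=m$. Then $\Delta(U)$ is $\delta(U)$ times the number of sites $j$ with $U\subset j+D$. This number is positive because $j=0$ qualifies, contradicting (3.9).

*Step* 4: *proof of* (i). Suppose $\delta\neq0$ has the form (3.1). The number $m$ of Step 3 is also the least size of a set $V$ with $\alpha(V)\ne0$.

Suppose first that $m\ge2$. Choose $S\subset D$ with $|S|=m$ and $\delta(S)\ne0$, and put $U=S\cup\{0\}$. A separated subset of $U$ containing $0$ has only one point. Hence $S$ is the only separated subset of $U$ with at least $m$ points, and $\delta_j(U)=\delta_j(S)$ for every $j$. This value is zero for $j\in S$. By (3.9), $\Delta(U)=\Delta(S)-\delta(S)=-\delta(S)$. Therefore

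$$A1_U=\delta(S)(1_S+1_U),$$

contradicting Lemma 2.1(i).

Now suppose that $m=1$. Choose $e$ with $\delta(\{e\})\ne0$, and put $U=\{0,e\}$. As $U$ is not separated, $\delta_j(U)=\delta_j(\{0\})+\delta_j(\{e\})$ for every $j$. By (3.2), $\lambda=-\Delta(U)$ equals $\delta(\{e\})+\delta(\{-e\})$, and

$$A1_U=\delta(\{e\})1_{\{e\}}+\delta(\{-e\})1_{\{0\}}+\lambda1_U.$$

If $\delta(\{e\})\delta(\{-e\})\ge0$, then $\lambda\ne0$ and $\lambda^{-1}A1_U\ge1_U$, contradicting Lemma 2.1(i). Otherwise, interchange $e$ and $-e$ if necessary so that $|\delta(\{e\})|\ge|\delta(\{-e\})|$, and rescale $\delta$ so that $\delta(\{-e\})=-1$. Then $a\ge1$ and $\lambda=a-1\ge0$. This is (3.3), which Step 1 excludes. ∎

EXAMPLE 3.1. Let $b$ be any SIS rule of finite range satisfying Assumptions 1 and 2, with $b(\{e\})\ne b(\{-e\})$ for some $e$. Then no equilibrium with full support is invariant under the reflection $\eta\mapsto-\eta$. Otherwise $\delta(S)=b(S)-b(-S)$ would be invisible, contrary to (iii). Thus an epidemic and its mirror image produce different pictures.

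The problem is much easier when a removed class is observed, because removed sites can shield a pattern from its surroundings.

PROPOSITION 3.1. *Consider the SIRS model with any $D$, under Assumptions* 1 *and* 3. *Then $(b,\gamma)$ is the only real-valued pair with $b(\emptyset)=0$ that solves* (1.3).

*Proof.* Let $f$ be the indicator that site $0$ is removed. Then (1.3) reads $\mu(0\text{ infective})=\gamma\,\mu(0\text{ removed})$, which determines $\gamma$. The difference $\delta$ of two solutions for $b$ thus satisfies $\mu(B_\delta f)=0$ for all local $f$, where $B_\delta$ now acts on susceptible sites only.

Suppose $S$ is a smallest set with $\delta(S)\ne0$. Let $f$ be the indicator that $0$ is susceptible, the sites of $S$ are infective, and all other sites within distance $R$ of $S\cup\{0\}$ are removed. In this pattern each site of $S$ sees fewer than $|S|$ infectives. Hence $B_\delta f=-\delta(S)f$, which is impossible since $\mu(f)>0$. ∎

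## 4. AUTOMATA WITH POSITIVE UPDATE PROBABILITIES

Define the *drift* of the automaton (1.2) to be the vector with components $p(\{e_k\})-p(\{-e_k\})$, $1\le k\le N$.

THEOREM 4.1. *Let $0<p<1$, let $\mu$ be any equilibrium of* (1.2), *and let $\delta$ satisfy* (2.3).

(i) *$\delta(S)=0$ whenever $S=-S$.*

(ii) *If $\delta(\{e_k\})=\delta(\{-e_k\})$ for all $k$, then $\delta=0$.*

*Hence $\mu$ and the drift determine all $2^{2N}$ update probabilities. The rules with equilibrium $\mu$ form a convex set of dimension at most $N$, and at most one of them satisfies $p(S)=p(-S)$ for all $S$.*

*Proof.* We apply Lemma 2.3 to a sequence of periodic sets. The choice $T=\emptyset$ gives $\delta(\emptyset)=0$. For $M\subset\{1,\dots,N\}$, put $g(M)=\delta(\{\pm e_k:k\in M\})$. Let $M_+$, $M_-$, and $M_0$ be the sets of $k$ for which $g(\{k\})$ is positive, negative, and zero, respectively.

Consider $T_M=\{j:j_k\text{ is even for all }k\notin M\}$. On $T_M$ we have $\phi_j=g(M)$. If exactly one coordinate $k\notin M$ of $j$ is odd, then $\phi_j=-g(\{k\})$. At all other sites, $\phi_j=0$. Taking $M=\emptyset$ shows that $M_+$ and $M_-$ are both empty or both nonempty.

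Suppose they are nonempty. Taking $M=M_-$ and $M=M_+$ gives $g(M_-)>0$ and $g(M_+)<0$. Now let

$$T=\Big\{j:\sum_{k\in M_+}j_k\text{ is even, and }j_k\text{ is even for all }k\in M_0\Big\}.$$

On $T$, $\phi_j=g(M_-)>0$. At sites that violate only the condition on the sum, $\phi_j=-g(M_+)>0$. Every other site sees either $\emptyset$ or $\{\pm e_k\}$ with $k\in M_0$, so $\phi_j=0$ there. This contradicts Lemma 2.3. Hence $g(\{k\})=0$ for all $k$.

Next let $|M|\ge2$, and suppose $g$ vanishes on all smaller sets. Take

$$T=\{j:j\equiv e_k\ (\mathrm{mod}\ 2)\text{ for some }k\in M\}.$$

Only sites with zero or two odd coordinates have neighbors in $T$, and these sites lie outside $T$. Sites with no odd coordinate see exactly the directions in $M$. Sites with two odd coordinates see either at most one direction or two directions from $M$. Thus every $\phi_j$ is $0$ or $-g(M)$, and $\phi_0=-g(M)$. So $g(M)=0$, and (i) follows by induction.

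For (ii), take $T=\{j:j_k\in3Z\}$. By (i), $\phi_j=0$ on $T$. The remaining values are $-\delta(\{e_k\})$ and $-\delta(\{-e_k\})$. They are equal by hypothesis, so both vanish.

If $\delta\ne0$, a smallest set $S$ with $\delta(S)\ne0$ therefore has $|S|\ge2$. Consider

$$T_1=S+7Z^N,\qquad T_2=(S\cup\{0\})+7Z^N.$$

Modulo 7, the only sites that see at least $|S|$ occupied sites are $0$ and, when $S=\{e,e'\}$ with $e\perp e'$, the site $e+e'$. The value $\phi_{e+e'}$ is the same for $T_1$ and $T_2$. On the other hand, $\phi_0$ equals $-\delta(S)$ for $T_1$ and $\delta(S)$ for $T_2$. One of the two sets violates Lemma 2.3. ∎

The following example is of a familiar kind; compare [9, 12].

EXAMPLE 4.1. Let $\mu$ be fair coin tossing, and let

$$\delta(S)=\sum_{k=1}^Na_k\big(1\{e_k\in S\}-1\{-e_k\in S\}\big).$$

Write $\sigma_j=\pm1$ according as $j$ is occupied or vacant. The left-hand side of (2.3) equals

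$$\sum_ka_k\sum_{j\in\Lambda}\mu\big(f\sigma_j(\sigma_{j+e_k}-\sigma_{j-e_k})\big)$$

for any large cube $\Lambda$. The inner sum telescopes to boundary terms of mean zero. So all the automata $p=\frac12+\delta$ with $\sum|a_k|<\frac12$ share the equilibrium $\mu$, and the dimension $N$ is attained.

The same calculation gives (2.1). Hence the SIS rules $b=1+\delta$ with $\sum|a_k|<1$ also share $\mu$. The condition $b(\emptyset)=0$ therefore cannot be dropped from Theorem 3.1.

## 5. ESTIMATION AND APPLICATIONS

Suppose now that $\mu$ is stationary, that is, translation invariant. We observe one field $X$ with law $\mu$ on a rectangle $I_{\mathbf n}$ containing $\hat{\mathbf n}=n_1\cdots n_N$ sites. As in [16], the sides tend to infinity with bounded ratios. Take any one of the following models, with $D$ known:

(a) SIS under Assumptions 1–3, with $b$ known to lie in $\mathcal S(D)$;

(b) SIS under Assumptions 1–3, with $b(S)$ known to depend only on $|S|$;

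(c) SIRS under Assumptions 1 and 3;

(d) the automaton with $0<p<1$ and known drift, for example zero.

In linear coordinates $\theta\in R^d$, the generator is $L_\theta=L^0+\sum_{i=1}^d\theta_iL^i$. Enumerate the indicators of all finite patterns as $f_1,f_2,\dots$. Choose $r_k\ge1$ so that $f_k$ and all the $L^if_k$ depend only on sites in $[-r_k,r_k]^N$. Then $|L^if_k|\le Cr_k^N$. With $\tau_j$ denoting translation, put

$$\hat h_{ki}=\hat{\mathbf n}^{-1}\sum_{j:\,j+[-r_k,r_k]^N\subset I_{\mathbf n}}L^if_k(\tau_jX),\qquad0\le i\le d.$$

Let $\hat h_k=(\hat h_{ki})_{i=1}^d$, $h_k=(\mu(L^if_k))_{i=1}^d$, and $\pi_k=2^{-k}r_k^{-3N}$. Define $\hat\theta_{\mathbf n}$ as a minimizer over $\vartheta\in R^d$ of

$$\sum_k\pi_k(\hat h_{k0}+\hat h_k^{\top}\vartheta)^2.\tag{5.1}$$

The sum has finitely many nonzero terms. This is a least squares form of the time-invariance method of [1].

THEOREM 5.1. *In each of the models* (a)–(d), *the matrix $\Gamma=\sum_k\pi_kh_kh_k^\top$ is positive definite.*

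(i) *If $\mu$ is ergodic under translations, then $\hat\theta_{\mathbf n}\to\theta$ almost surely.*

(ii) *Suppose that, for some $\nu>N$,*

$$|\mu(E\cap E')-\mu(E)\mu(E')|\le C\min(|V|,|V'|)\,\mathrm{dist}(V,V')^{-\nu}\tag{5.2}$$

*for all events $E,E'$ determined by disjoint finite sets of sites $V,V'$. Then*

$$\hat{\mathbf n}^{1/2}(\hat\theta_{\mathbf n}-\theta)\xrightarrow{\mathscr L}\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}),$$

*where $\Sigma=\sum_j\mathrm{Cov}(\Psi,\Psi\circ\tau_j)$ and $\Psi=\sum_k\pi_kh_kL_\theta f_k$.*

*Proof.* If $\zeta^\top\Gamma\zeta=0$, then $\sum_{i\ge1}\zeta_i\,\mu(L^if)=0$ for all local $f$. Theorem 3.1, Proposition 3.1, or Theorem 4.1 gives $\zeta=0$.

Put $\hat\Gamma=\sum\pi_k\hat h_k\hat h_k^\top$ and $\hat\epsilon_k=\hat h_{k0}+\hat h_k^\top\theta$. By (1.3), $E\hat\epsilon_k=0$. When $\hat\Gamma$ is invertible,

$$\hat\theta_{\mathbf n}-\theta=-\hat\Gamma^{-1}\sum_k\pi_k\hat h_k\hat\epsilon_k.\tag{5.3}$$

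By the ergodic theorem, $\hat h_k\to h_k$ and $\hat\epsilon_k\to0$ almost surely. The $k$th terms of both series are bounded by $C2^{-k}$. Dominated convergence gives $\hat\Gamma\to\Gamma$ and proves (i).

Condition (5.2) implies ergodicity. For bounded $g,g'$ depending on $[-r,r]^N$, it also gives

$$\sum_j|\mathrm{Cov}(g,g'\circ\tau_j)|\le Cr^N\|g\|_\infty\|g'\|_\infty,\tag{5.4}$$

as is seen by splitting the sum at $\|j\|=4r$. Thus the series defining $\Sigma$ converges absolutely, and $\hat{\mathbf n}E\hat\epsilon_k^2\le Cr_k^{3N}$. Hence, uniformly in $\mathbf n$,

$$\hat{\mathbf n}^{1/2}E\Big|\sum_{k>K}\pi_k\hat h_k\hat\epsilon_k\Big|\le C2^{-K}.\tag{5.5}$$

We use the following special case of Bolthausen's theorem [2]. For a bounded, centered, stationary real field satisfying (5.2), the normalized sums over $I_{\mathbf n}$ are asymptotically normal, with variance equal to the sum of the covariances. For local $g$, the field $g(\tau_jX)$ inherits (5.2). We may therefore apply the theorem to linear combinations of $L_\theta f_1,\dots,L_\theta f_K$. The boundary sites omitted from $\hat\epsilon_k$ are negligible by (5.4). This gives the normal limit for the first $K$ terms of (5.3). Letting $K\to\infty$ and using (5.5) proves (ii). ∎

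Condition (5.2) is the mixing condition (1.1)–(1.2) of [16] with a polynomial rate. It holds for the upper invariant measure of every supercritical contact process, as follows. In the graphical construction, $X_j$ indicates that the dual process started from $j$ survives. Its extinction time $\tau$ satisfies $P(t<\tau<\infty)\le Ce^{-ct}$ (Liggett [14, Theorem I.2.30]), and it spreads at finite speed. So, outside an event of probability $Ce^{-c'r}$, $X_j$ equals a function of the marks within distance $r$ of $j$.

Let $V$ be the smaller of the two sets. Take $r=\mathrm{dist}(V,V')/3$ for $j\in V$ and $r=\mathrm{dist}(j,V)/3$ for $j\in V'$. The two families of approximations are independent, and the total error probability is at most $C|V|e^{-c''\mathrm{dist}(V,V')}$. This proves (5.2). Thus one equilibrium picture of this process yields jointly asymptotically normal estimates of all $2^{2N}-1$ infection rates, without using their linearity or isotropy.

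Finally, we explain why the Markov field approach of [16] does not carry over to these epidemics. Apply (1.3), in the SIS model, to the indicator that a cube $\Lambda$ of side $n$ contains no infective. Since $b(\emptyset)=0$, infection can enter only near the boundary, so

$$\sum_{j\in\Lambda}\frac{\mu(\eta\cap\Lambda=\{j\})}{\mu(\eta\cap\Lambda=\emptyset)}\le Cn^{N-1}.$$

For a stationary Markov field of finite range and full support, all terms away from the boundary would equal the same positive constant. Hence no stationary equilibrium satisfying Assumptions 1 and 3 is such a field.

## APPENDIX

*Proof of Lemma* 2.1. Write $\eta_z=(\eta-z)\cap Q$, and let $\Lambda_n$ be the union of the $n^N$ cells $Q+z$. For $v\in\mathcal T$, define

$$F_{t;v}(\eta)=\sum_zv(\eta_z)\prod_{z'\ne z}t(\eta_{z'}).$$

We claim that, with $C$ independent of $n$ and of $t\ge0$,

$$|B_\delta F_t-F_{t;At}|\le Cn^{N-1}F_t,\qquad L_bF_t\ge F_{t;Gt}-Cn^{N-1}F_t.\tag{A.1}$$

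Suppose first that some $\eta_z$ is not contained in $Q^\circ$. Then $F_t$, $F_{t;At}$, and $F_{t;Gt}$ vanish at $\eta$. Infections leave $F_t$ equal to zero, and recoveries contribute nonnegative terms. So (A.1) holds at $\eta$.

Now suppose every $\eta_z\subset Q^\circ$. The recovery terms of $L_bF_t$ and $F_{t;Gt}$ agree. A site $j\in\Lambda_n$ with $j+D\subset\Lambda_n$ sees only infectives in its own cell, so its infection terms agree as well. There are at most $Cn^{N-1}$ other sites in $\Lambda_n$, and none lies in a core. Infecting such a site makes $F_t$ zero, so its contribution to either side is bounded in absolute value by $CF_t(\eta)$. This proves (A.1).

Integrating (A.1) and using (1.3) and (2.1), we obtain

$$|\mu(F_{t;At})|\le Cn^{N-1}Z_n(t),\qquad\mu(F_{t;Gt})\le Cn^{N-1}Z_n(t).\tag{A.2}$$

By Assumption 3, $Z_n(t)>0$. If $\kappa At\ge t$, then $\kappa\mu(F_{t;At})\ge n^NZ_n(t)$, which contradicts (A.2) for large $n$. This proves (i).

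For (ii) and (iii), let $H=G$ or $H=A$, and put $t_s=e^{sH}t$. This function is nonnegative, for $G$ because it generates a killed Markov chain and for $A$ by hypothesis. By (A.2),

$$\frac d{ds}Z_n(t_s)=\mu(F_{t_s;Ht_s})\le Cn^{N-1}Z_n(t_s).$$

Integration gives both assertions. Finally, (iv) follows from $Z_n(2t)=2^{n^N}Z_n(t)>0$. ∎

*Proof of Lemma* 2.2. Choose $\varepsilon>0$ with $\varepsilon\le p\le1-\varepsilon$. Take a finite box $V$ containing the sites of the two patterns. Run the automaton during $[0,1]$ from any configuration, keeping the sites outside $V$ frozen.

A history $\omega$ is a finite set of updates $r=(\text{site},\text{time},\text{value written})$. Let $dr$ be the product of counting and Lebesgue measures on $V\times[0,1]\times\{0,1\}$, and let $\Pi=\sum_{k\ge0}(dr)^{\otimes k}/k!$. The history has $\Pi$-density $e^{-|V|}q(\omega)$. Here $q$ is the product, over all updates, of the probability of the value written. Each factor lies in $[\varepsilon,1]$. From the definition of $\Pi$,

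$$\int\sum_{r\in\omega}h(r,\omega\setminus r)\,d\Pi=\iint h(r,\omega)\,dr\,d\Pi,\qquad h\ge0.\tag{A.3}$$

Let $\mathcal E$ and $\mathcal E'$ be the events that the patterns $\xi$ and $\xi'$ are present at time 1. Let $n_j$ be the number of updates at $j$. We first bound $m=\max_jE[n_j\mid\mathcal E]$, which is finite because $P(\mathcal E)>0$.

Call an update at $j$ *light* if $j$ is updated again and fewer than $4N$ updates of its neighbors occur before that next update. Deleting a light update $r$ leaves the final configuration unchanged and alters fewer than $4N$ of the remaining factors. Thus $q(\omega)\le\varepsilon^{-4N}q(\omega\setminus r)$. By (A.3), the expected number of light updates at $j$, given $\mathcal E$, is at most $2\varepsilon^{-4N}$.

The number of other updates at $j$ is at most $1+(4N)^{-1}\sum_{l\in j+D_0}n_l$. Hence $m\le2\varepsilon^{-4N}+1+m/2$, so

$$m\le4\varepsilon^{-4N}+2.\tag{A.4}$$

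Let $i$ be the site where the patterns differ, and put $n^*=\sum_{l\in i+D_0}n_l$. Take a history in $\mathcal E$. If $n_i\ge1$, reverse the value written by the last update at $i$; this map is injective and preserves $\Pi$. If $n_i=0$, insert at any time an update that writes the opposite value at $i$. Either operation gives a history in $\mathcal E'$ and multiplies $q$ by at least $\varepsilon^{1+n^*}$. Using (A.3) for the insertion and then Jensen's inequality, we find

$$2P(\mathcal E')\ge E[\varepsilon^{1+n^*};\mathcal E]\ge\varepsilon^{1+2Nm}P(\mathcal E).$$

By (A.4), this bound is uniform in $V$, the patterns, and the initial configuration. As $V\uparrow Z^N$, the two probabilities converge to those of the infinite system [13, Chap. I]. Integrating over an initial configuration with law $\mu$ completes the proof. ∎

*Proof of Lemma* 2.3. Let $\Lambda$ be a cube of side $n$, and let $f$ be the indicator that $\eta$ agrees with $T$ on $\Lambda$. Lemma 2.2 implies $\mu(f)>0$. For $j\in\Lambda$, let $f^j$ be the indicator of agreement on $\Lambda\setminus j$. Then $f(\eta\cup j)-f(\eta\setminus j)$ equals $f^j(\eta)$ if $j\in T$ and $-f^j(\eta)$ otherwise.

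By Lemma 2.2, the ratios $\rho_j=\mu(f^j)/\mu(f)$ lie in $[1,1+C]$. Dividing (2.3) by $\mu(f)$ gives

$$\sum_{j\in\Lambda:\ j+D_0\subset\Lambda}\phi_j\rho_j=O(n^{N-1}).$$

If the periodic array $\phi$ were nonzero and took only one sign, the left-hand side would have absolute value at least a positive multiple of $n^N$. ∎
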